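\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A quartic threshold for inverse melting in the spin-1 Hopfield model\\ under a weak Gaussian random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spin-1 Hopfield model has two adjustable kinds of disorder: the frustration $a=p/N$ and a Gaussian random field of width $\Delta$. We ask how large $a$ must be for heating to create order. We answer rigorously, without replicas, in the limit $a,\Delta\to0$ taken after $N\to\infty$, for all crystal fields and all temperatures above a cutoff $T_0=e^{-c_0/\Delta^2}$. The largest increase of the order parameter $\sum_\mu m_\mu^2$ on heating tends to zero below an explicit threshold $a_c(\Delta)=16\ln(4/3)\,\Delta^4[1+O(\Delta^2)]$, which we locate up to an error $T_0$. Above $a_c$ it tends to $1/2$, as long as $a/\Delta^4$ stays away from and below $16\ln(3/2)$. Beyond this second value it tends to $1$, and the paramagnet can be heated into a Mattis state. These inverse transitions occur for crystal fields exponentially close to $1/2$. The threshold comes from the Gaussian tail: a fixed, small, bounded symmetric random field leaves inverse melting in place for all sufficiently small $a>0$.
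\end{abstract}

\maketitle

\section{Introduction}

In an inverse transition a system becomes ordered when it is heated. Spin-1 magnets with a crystal field $D$ are the usual testing ground, because their nonmagnetic phase has very little entropy at low temperature \cite{SS,CL}. Frustration is regarded as a main cause of such transitions \cite{TK,MMZ}. A symmetric random field (RF) works in the opposite direction. For instance, replica calculations for the Ghatak--Sherrington model show that a Gaussian RF reduces inverse freezing \cite{MLZM1}. When the bonds have a ferromagnetic mean, inverse melting (IM) is found as well, and a bimodal RF opposes it by raising the entropy of the paramagnet \cite{MLZM2}. Asymmetric RFs behave differently and can produce inverse transitions by themselves \cite{DS}.

Morais, Lazo, Zimmer, Krebs and Magalh\~aes \cite{source} studied this competition in the spin-1 Hopfield model \cite{BRS}, where the frustration $a=p/N$ and the RF width $\Delta$ can be tuned separately. They solved the equations of one-step replica symmetry breaking numerically, with one condensed pattern. They found inverse freezing even at very low frustration. They found no IM between the paramagnetic (PM) phase and the Mattis (FE) phase.

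However, these studies do not say how much frustration is needed to overcome a given RF. The rigorous results that we know do not settle this either. Guerra's interpolation has been used to recover the replica expressions for Ghatak--Sherrington models with RFs \cite{ABC}. Reentrance has been proved for Ising spin glasses with multispin interactions \cite{Pei}. For the Hopfield model with $\pm1$ spins, the low-temperature phase at small $a$ is well understood \cite{BG}, and the free energy is now known at every $a$ \cite{Ali}. None of these works gives a threshold for IM.

The present work finds the threshold when both kinds of disorder are weak. Above an exponentially small temperature cutoff, IM sets in at
\[
a_c\simeq16\ln(4/3)\,\Delta^4\simeq4.60\,\Delta^4 .
\]
The exponent has a simple origin. Near the end of the first-order line, at $T=0$ and $D=1/2$, an excitation costs an energy $1/2$. Around that value the Gaussian tail looks like a Boltzmann factor with temperature $2\Delta^2$. Cooling below $2\Delta^2$ therefore no longer changes the relative numbers of excitations in the different phases. The Hebb couplings add a noise of size $\sqrt a$, which acts only in the ordered phases. This noise must be comparable to $2\Delta^2$ in order to reverse the entropy balance.

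To obtain the constant, one must compare all the competing states with an error much smaller than the exponentially small density of excitations. We do this by a direct estimate of the Gibbs measure, with no assumption on the number of condensed patterns.

Section II defines the model and gives the low-temperature free energies. Section III states and proves the threshold, and Sec.~IV concludes. The supporting estimates are proved in the appendices.

\section{Model}

We use the Hamiltonian of Ref.~\cite{source}, with unit coupling strength:
\begin{equation}
H(S)=-\frac12\sum_{i,j}J_{ij}S_iS_j+D\sum_iS_i^2-\sum_ih_iS_i,\qquad
J_{ij}=\frac{1-\delta_{ij}}N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{equation}
Here $S_i\in\{0,\pm1\}$ and $p=\lfloor aN\rfloor$ with $a>0$. The $\xi_i^\mu$ are uniform signs, the $h_i$ are centered Gaussians of variance $\Delta^2\ge0$, and all are independent. Let $\Xi=(\xi_i^\mu)$ be the $N\times p$ matrix of patterns, with rows $\xi_i$ and columns $\xi^\mu$. The overlaps, the order parameter and the fraction of magnetic sites are
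\[
m=\frac{\Xi^{\sf T}S}N,\qquad L=\sum_\mu m_\mu^2,\qquad Q=\frac1N\sum_iS_i^2 .
\]
In these terms,
\begin{equation}\label{HLQ}
\frac HN=-\frac L2+\Big(D+\frac p{2N}\Big)Q-\frac{h\cdot S}N .
\end{equation}
The Gibbs average at temperature $T$ is $\langle\cdot\rangle_T$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $z$ is a standard Gaussian variable.

At $D=1/2$ and vanishing disorder, three families of states have the same energy:
\[
R_0=\{0\},\qquad R_{1/2}=\{(\pm\xi^\mu\pm\xi^\nu)/2:\ \mu\ne\nu\},\qquad R_1=\{\pm\xi^\mu\}.
\]
The label $k$ of $R_k$ is the fraction of magnetic sites. The middle family consists of two-pattern mixtures, in the terminology of Ref.~\cite{AGS}.

Let $B_k$ be the set of configurations that differ from some $\sigma\in R_k$ at no more than $rN$ sites, where $r$ is a small constant. Put
\[
f_{k,N}=-\frac TN\ln\sum_{S\in B_k}e^{-H(S)/T}.
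\]
We say that the system is in phase $k$ if the Gibbs probability of $B_k$ tends to one. The phases $0$, $1/2$ and $1$ are called PM, M and FE. These names refer only to the reference state and imply nothing about replica symmetry.

The free energies are expressed through one integral:
\begin{equation}
W(x,T;v)=\E\,T\ln\big(1+e^{(\sqrt v\,z-x)/T}\big).
\end{equation}
We also write
\[
v_k=\Delta^2+ka,\qquad \theta_k=T+v_k,\qquad w_k(T)=W(\tfrac12,T;v_k).
\]

\begin{theorem}\label{thmF}
There are constants $r,\varepsilon_0,c>0$ with the following property. If $a,\Delta\le\varepsilon_0$, then almost surely the following statements hold for all $0<T\le\varepsilon_0$ and $|D-\frac12|\le\varepsilon_0$.

(a) The Gibbs probability of $B_0\cup B_{1/2}\cup B_1$ tends to one. Conditionally on $B_k$, we have $L=k+O(a+e^{-c/\theta_k})$ with probability tending to one.

(b) Every limit point $f_k$ of $f_{k,N}$ satisfies
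\begin{equation}\label{free}
-f_k=k(\tfrac12-D)+(2-k)\,w_k+O\Big(e^{-c/\theta_k}\big(w_k+|D-\tfrac12|\big)\Big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appC}. The factor $2-k$ counts the cheap excitations: a nonmagnetic site has two of them, and a magnetic site has one. The variance $v_k$ adds the RF to the noise from the patterns that are not retrieved. The error in Eq.~(\ref{free}) is small relative to $w_k$, although $w_k$ is itself exponentially small.

\section{Results and Discussion}

We first describe the phase diagram near $(T,D)=(0,1/2)$. Define
\begin{equation}\label{yd}
y=\exp\frac{a}{4\max(T,2\Delta^2)^2},\qquad d=\frac{D-1/2}{w_0(T)} .
\end{equation}
Let $a$, $\Delta$, $T$ and $D-\frac12$ tend to zero with $y$ bounded. Lemma \ref{lemW}(b) of Appendix \ref{appA} gives $w_k/w_0=y^{2k}(1+o(1))$. Hence
\begin{equation}\label{scaled}
-\frac{f_k}{w_0}=(2-k)\,y^{2k}-kd+o(1+|d|).
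\end{equation}
Comparing the three values gives the following phases, whenever the inequalities hold with a fixed margin:
\begin{equation}\label{diagram}
\begin{array}{ll}
\text{PM:}&d>\max(3y-4,\ y^2-2),\\[2pt]
\text{M:}&2y^2-3y<d<3y-4\quad(\text{possible only for }1<y<2),\\[2pt]
\text{FE:}&d<\min(2y^2-3y,\ y^2-2).
\end{array}
\end{equation}
On cooling, $y$ increases, but it stops at
\[
y_*=\exp\frac{a}{16\Delta^4}.
\]
An ordered phase extends to $D>1/2$ when $y>4/3$, and the FE phase does so when $y>3/2$. These are the two numbers that decide whether IM occurs.

To state this for the whole phase diagram, we define the largest gain of order on heating:
\begin{equation}
G(a,\Delta)=\sup_{D\in\mathbb R}\ \sup_{T_0<T\le T'}\ \limsup_{N\to\infty}\ \E\big[\langle L\rangle_{T'}-\langle L\rangle_T\big],\qquad T_0=e^{-c_0/\Delta^2}.
\end{equation}
When $\Delta=0$ we set $T_0=0$. Let $\varphi(v)=(2\pi v)^{-1/2}e^{-1/(8v)}$ be the Gaussian density of variance $v$ at the point $1/2$. For small $\Delta>0$, let $a_c(\Delta)$ be the smallest positive root of
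\begin{equation}\label{ac}
3\,\varphi(\Delta^2+a/2)=4\,\varphi(\Delta^2).
\end{equation}
Expanding this equation gives
\[
a_c=16\ln\tfrac43\,\Delta^4\Big[1+\big(4+8\ln\tfrac43\big)\Delta^2+O(\Delta^4)\Big].
\]

\begin{theorem}\label{thmG}
Fix a sufficiently small $c_0>0$, and let $(a,\Delta)\to(0,0)$ with $a>0$.

(i) If $a\le a_c(\Delta)-T_0$, then $G\to0$.

(ii) If $a\ge a_c(\Delta)+T_0$ and $\limsup a/\Delta^4<16\ln\frac32$, then $G\to\frac12$. There are $D$ and $T_0<T<T'$ such that the phase is almost surely PM at $T$ and M at $T'$.

(iii) If $\liminf a/\Delta^4>16\ln\frac32$, which includes $\Delta=0$, then $G\to1$. There are $D$ and $T_0<T<T'$, with both temperatures of order $\sqrt a$, such that the phase is almost surely PM at $T$ and FE at $T'$.
\end{theorem}

In particular, Eq.~(\ref{ac}) gives the onset of IM above the cutoff to all orders in $\Delta$. In the proof we write $\varphi_k=\varphi(v_k)$ and $s_k=\partial_Tw_k$. We also use $0\le L\le\|\Xi\|^2/N$. This bound is uniformly integrable by Eq.~(\ref{versh}), so almost sure estimates carry over to expectations.

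\medskip
\noindent\emph{Proof of (iii).} Fix numbers $\frac32<y_2<y_1<\min(2,\liminf y_*)$, and put
\[
T=\sqrt{\frac a{4\ln y_1}},\qquad T'=\sqrt{\frac a{4\ln y_2}} .
\]
Then $T'>T\ge2(1+\delta)\Delta^2$ for a fixed $\delta>0$. Thus $y=y_1$ at $T$ and $y=y_2$ at $T'$. By Eq.~(\ref{rate}),
\[
\ln\frac{w_0(T')}{w_0(T)}=\frac12\Big(\frac1T-\frac1{T'}\Big)\Big(1-\frac{\Delta^2}T-\frac{\Delta^2}{T'}\Big)+O\Big(\ln\frac1a\Big)\longrightarrow\infty .
\]
Choose $D=\frac12+\sqrt{w_0(T)w_0(T')}$. At $T$ we have $d\to\infty$, so the phase is PM by Eq.~(\ref{scaled}). At $T'$ we have $d\to0$ and $y>\frac32$, so the phase is FE. Hence $\liminf G\ge1$. The reverse inequality follows from Eq.~(\ref{norm}).

\medskip
\noindent\emph{Lower bound in (ii).} In cases (i) and (ii) we have $a\le7\Delta^4$. Then $y$ is bounded, and the three $w_k$ are comparable, as are the three $\varphi_k$. Also $\partial_a\ln\varphi_{1/2}\ge1$. In case (ii) it follows that
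\[
3\varphi_{1/2}-4\varphi_0\ge T_0\,\varphi_0 .
\]
Put $b(T)=3w_{1/2}-4w_0$. For $T\le3T_0$, Lemma \ref{lemS}(d) gives $w_k\le C\varphi_0$ and
\[
b'(T)=\frac{\pi^2}3T\Big[3\varphi_{1/2}-4\varphi_0+O\big(T_0^2\varphi_0/\Delta^4\big)\Big].
\]
Therefore $b(3T_0)-b(2T_0)\ge c\,T_0^3\varphi_0$. Take $D-\frac12$ halfway between these two values of $b$. At both temperatures Eq.~(\ref{free}) gives
\[
f_0-f_{1/2}=\tfrac12\big[b(T)-(D-\tfrac12)\big]+O\big(e^{-c/\Delta^2}\varphi_0\big).
\]
If $c_0$ is small, the error is $o(T_0^3\varphi_0)$. Thus $f_0<f_{1/2}$ at $2T_0$, and $f_{1/2}<f_0$ at $3T_0$. At both temperatures $d=3y-4+o(1)$ and $y=y_*\in[\frac43-o(1),\frac32]$, so Eq.~(\ref{scaled}) gives $f_{1/2}<f_1$. The phase therefore changes from PM to M, and $\liminf G\ge\frac12$.

\medskip
\noindent\emph{Upper bounds in (i) and (ii).} Proposition \ref{propBC} of Appendix \ref{appD} shows that the gain is at most $\delta$ unless $T'\le\delta$ and $|D-\frac12|\le\delta$. Here $\delta$ is arbitrarily small. It suffices to treat this region.

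Fix $D$ and a realization of the disorder. The functions $T\mapsto f_{k,N}$ are concave and Lipschitz with constant $\ln3$. Along a subsequence of any sequence of sizes, they converge uniformly to concave functions $f_k$. Call $k$ \emph{optimal} at $T$ if $f_k(T)$ is the smallest of the three values. Call $T$ a \emph{tie} if at least two labels are optimal. By Theorem \ref{thmF}(a), the Gibbs measure concentrates on the sets $B_k$ with optimal labels.

We compute the entropies at a tie $T>T_0$. Put $\theta=T+\Delta^2$. Equation (\ref{free}) forces $|D-\frac12|\le Cw_0(T)$. At any $\tilde T\in[T/2,2T]$, the error in Eq.~(\ref{free}) is then
\[
O\big(t^2\,[w_k(T)+w_k(\tilde T)]\big),\qquad t=e^{-c_1/\theta},
\]
where $c_1$ is an absolute constant. Considering the cases $T\ge\Delta^2$ and $T_0<T<\Delta^2$ separately, we find $1/T\le e^{2c_0/\theta}$. For $c_0\le c_1/8$ this gives $t/T^2\le\sqrt t$.

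For $|\tilde T-T|\le t$, Lemma \ref{lemS}(a) now yields
\[
s_k(\tilde T)=s_k(T)\big(1+O(\sqrt t)\big),\qquad w_k(\tilde T)\le Cs_k(T)/T .
\]
The one-sided derivatives of the concave function $f_k$ lie between its backward and forward difference quotients of step $t$. Hence
\begin{equation}\label{entropy}
-\partial_T^\pm f_k(T)=(2-k)\,s_k(T)\,\big[1+O(e^{-c_1/(2\theta)})\big].
\end{equation}
We compare these entropies in two ranges of temperature.

For $T\ge10\Delta^2$, Lemma \ref{lemS}(b) bounds both $s_{1/2}/s_0$ and $s_1/s_{1/2}$ by $\E e^{|z|/5}<1.2$. This is less than both $\frac43$ and $\frac32$, so the entropies (\ref{entropy}) decrease strictly with $k$.

For $T\le10\Delta^2$, Lemma \ref{lemS}(c) gives $s_1/s_{1/2}\le y_*+o(1)$, which stays below $\frac32$ by a fixed margin. Thus FE has less entropy than M in both cases (i) and (ii). In case (i), the same lemma gives
\[
\frac{s_{1/2}}{s_0}\le\frac43\,e^{-T_0}\big[1+O(e^{-c/\Delta^2})\big].
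\]
For small $c_0$, the margin $T_0$ exceeds the error here and the error in Eq.~(\ref{entropy}). Thus M has less entropy than PM.

In case (i), the entropy therefore decreases strictly with $k$ at every tie. Just above a tie, only the smallest of the tied labels is optimal. Just below it, only the largest is optimal. Ties are thus isolated, and the optimal label never increases with $T$. By Theorem \ref{thmF}(a), the gain is $O(a+e^{-c/\delta})$. Letting $\delta\to0$ proves (i).

In case (ii), suppose that $0$ and $1$ are both optimal at some $T\le10\Delta^2$. There $d$ is bounded and $y\in[e^{1/100},\frac32]$. Equation (\ref{scaled}) gives
\[
f_0+f_1-2f_{1/2}=w_0\big[(y-1)(2-y)+o(1)\big]>0,
\]
which is a contradiction. So at every tie involving the label $1$, this label has strictly less entropy than the other optimal ones. Consequently, if $1$ is optimal at $T'$, it is the only optimal label on $(T_0,T')$. The label can thus increase by at most $\frac12$ on heating, which proves (ii).\eop

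The diagram (\ref{diagram}) also shows which phases are met on heating. Fix $y_*\in(\frac43,2)$ and take $D=\frac12+3w_0(0^+)$. As $T$ rises to $2\Delta^2$, we have $y=y_*$, while $d$ falls continuously from $3$ to $o(1)$. To see the last point, put $v=\Delta^2$. Then $w_0(0^+)\le4v^2\varphi(v)$, whereas Eq.~(\ref{kernel}) and Fatou's lemma give
\[
\liminf_{v\to0}\frac{w_0(2v)}{v^2\varphi(v)}\ge\int_0^2t\int_{\mathbb R}\kappa(u)\cosh(ut/2)\,du\,dt=\infty .
\]
On further heating, $d$ stays near zero and $y$ falls to $1$. The system therefore visits, in this order,
\[
\text{PM, M, PM}\quad\text{if }\tfrac43<y_*<\tfrac32,\qquad\qquad
\text{PM, M, FE, M, PM}\quad\text{if }\tfrac32<y_*<2 .
\]
If only single patterns were allowed, Eq.~(\ref{scaled}) would put the threshold at $y_*^2=2$, that is, at $a\simeq5.55\,\Delta^4$. The true threshold is lower because the mixture is the first state to gain the entropic advantage.

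Finally, the threshold depends on the tail of the RF, and not just on its variance.

\begin{proposition}\label{propB}
Replace the Gaussian RF by i.i.d.\ fields with a fixed symmetric law supported in $[-\varepsilon_0,\varepsilon_0]$. For all sufficiently small $a>0$, there are $D$ and $T<T'$, with both temperatures of order $\sqrt a$, such that the phase is almost surely PM at $T$ and FE at $T'$.
\end{proposition}

\pf The proof of Theorem \ref{thmF} applies with $\theta_k=T+ka$ and with $W(x,T;v_k)$ replaced by $\E_hW(x-h,T;ka)$. Indeed, Appendix \ref{appB} uses only that $h$ is sub-Gaussian with $\E|h|\le\varepsilon_0$. Since $\varepsilon_0\le1/20$, Lemma \ref{lemW} applies for each fixed $h$ at every argument used in Appendix \ref{appC}.

For $T$ of order $\sqrt a$, Lemma \ref{lemW}(b) then gives Eq.~(\ref{scaled}) with
\[
y=e^{a/(4T^2)},\qquad w_0=(1+o(1))\,T\,\E e^{-(1/2-h)/T}.
\]
Choose $T$, $T'$ and $D$ as in the proof of (iii), for any $\frac32<y_2<y_1<2$. Again $w_0(T')/w_0(T)\to\infty$, and the conclusion follows.\eop

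\section{Conclusion}

We have determined how much frustration the spin-1 Hopfield model needs for inverse melting when both $a$ and $\Delta$ are small. Above the cutoff $T_0$, the onset is given by Eq.~(\ref{ac}). Equivalently, the Gaussian RF removes IM once $\Delta$ exceeds about $0.68\,a^{1/4}$. A small bounded symmetric RF has no such threshold.

This refines the picture of Ref.~\cite{source} in two ways. First, the model does have IM into the Mattis phase. It occurs for $D$ exponentially close to $1/2$, which may explain why it was not seen numerically. Second, in a weak Gaussian RF, frustration alone is not enough. For $a$ below the threshold, no macroscopic gain of order occurs at any crystal field and any temperature above $T_0$.

The results are asymptotic, so they do not decide the behavior at particular values such as $\Delta=0.25$. The second threshold is obtained only to leading order. We also do not know whether the cutoff can be removed from Theorem \ref{thmG}. At lower temperatures the entropy differences become smaller than our error terms, and the interaction between excitations would have to be analyzed.

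\appendix

\section{The one-site integrals}\label{appA}

In this appendix $\theta=T+v$ is small, $X=\sqrt v\,z$, and $\lambda(x)=\min(1/T,\,x/v)$. For $x\in[\frac14,1]$ we have $1/(4\theta)\le\lambda(x)\le2/\theta$.

The logistic function $F(u)=1/(1+e^{-u})$ is log-concave. Convolution preserves log-concavity \cite{Prekopa}. Hence both $W$ and $-\partial_xW=\E F((X-x)/T)$ are log-concave in $x$.

\begin{lemma}\label{lemW}
As $\theta\to0$, the following hold uniformly.

(a) For $x\in[\frac14,1]$, we have $W\le e^{-c/\theta}$ and $-\partial_x\ln W=(1+o(1))\lambda(x)$. In particular, $|\partial_xW|\le e^{-c/\theta}$.

(b) For $x\in[\frac13,\frac23]$ and $b\ge0$ with $b\lambda(x)^2$ bounded,
\[
W(x,T;v+b)=(1+o(1))\,e^{b\lambda(x)^2/2}\,W(x,T;v).
\]
\end{lemma}

\pf We first show that, for $x\in[\frac18,2]$ and $\lambda=\lambda(x)$,
\begin{equation}\label{rate}
\ln W=-I(x)+O(\ln\theta^{-1}),\qquad I(x)=\lambda x-\lambda^2v/2 .
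\end{equation}
The upper bound follows from $T\ln(1+e^{u/T})\le\lambda^{-1}e^{\lambda u}$, which holds for $0<\lambda\le1/T$. For the lower bound there are two cases.

If $\lambda=1/T$, then $T\asymp\theta$ and $v/T\le x$, so
\[
W\ge\tfrac12\,T\,e^{v/T^2-x/T}\,\mathbb P(X\ge v/T).
\]
If $\lambda=x/v$, then $v\asymp\theta$ and $W\ge v\,\mathbb P(X\ge x+v)$. In both cases the bound $\mathbb P(z\ge t)\ge ce^{-t^2/2}/(1+t)$ gives Eq.~(\ref{rate}).

We have $I\ge\lambda x/2$ and $I'=\lambda$. By concavity, $\partial_x\ln W$ lies between its difference quotients of step $\pm\sqrt\theta$. By Eq.~(\ref{rate}), both equal $-\lambda(1+O(\sqrt\theta))+O(\theta^{-1/2}\ln\theta^{-1})$. This proves (a).

For (b), write $W(x,T;v+b)=\E W(x-\sqrt b\,z,T;v)$. For fixed $z$, part (a) shows that the ratio of the integrand to $W(x,T;v)$ is $e^{\lambda\sqrt b\,z+o(1)}$. By log-concavity this ratio is at most $e^{2\lambda\sqrt b\,|z|}$ for all $z$. Dominated convergence completes the proof.\eop

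The entropy of one excitation is
\[
s(T;v)=\partial_TW(\tfrac12,T;v)=\E\,\kappa\Big(\frac{X-1/2}T\Big),\qquad
\kappa(u)=\ln(1+e^{-|u|})+\frac{|u|}{1+e^{|u|}} .
\]
The function $\kappa$ is the binary entropy of $F(u)$. It is even and decreases in $|u|$. It satisfies
\[
\kappa\ge F(1-F),\qquad |\kappa'|=|u|F(1-F)\le\kappa,\qquad \int_{\mathbb R}\kappa=\frac{\pi^2}3 .
\]

\begin{lemma}\label{lemS}
Let $b\ge0$ and let $T+v+b$ be small. In (c) and (d), assume also $v>0$.

(a) $s\ge T\,W(\frac12,T;v)$ and $0\le\partial_T\ln s\le T^{-2}$.

(b) $s(T;v+b)/s(T;v)\le\E e^{\sqrt b\,|z|/T}$.

(c) $s(T;v+b)/s(T;v)\le[1+O(e^{-c/T})]\,\varphi(v+b)/\varphi(v)$.

(d) For $T\le v$, we have $s=\frac{\pi^2}3T\varphi(v)[1+O(T^2/v^2)]$ and $W(\frac12,T;v)\le C\varphi(v)$.
\end{lemma}

\pf (a) The inequality $\kappa\ge F(1-F)$ gives $s\ge T\partial_x^2W$ at $x=\frac12$. The log-concave function $-\partial_xW$ equals $\frac12$ at $x=0$ and is at most $e^{-c/\theta}$ at $x=\frac12$. Its logarithmic slope at $\frac12$ is therefore below $-1$. Thus $\partial_x^2W\ge-\partial_xW\ge W$ there.

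Next, $|\kappa'|\le\kappa$ gives
\[
0\le\partial_Ts\le T^{-2}\,\E\big[|X-\tfrac12|\,\kappa\big]\le T^{-2}\,\E|X-\tfrac12|\ \E\kappa\le T^{-2}s .
\]
The middle step holds because $\kappa$ is a decreasing function of $|X-\frac12|$.

(b) This follows from $\kappa(u+u')\le e^{|u'|}\kappa(u)$.

(c) Substituting $X=\frac12+t$ and symmetrizing in $t$, we get
\begin{equation}\label{kernel}
s(T;v)=\varphi(v)\int_{\mathbb R}\kappa(t/T)\cosh\Big(\frac t{2v}\Big)\,e^{-t^2/(2v)}\,dt .
\end{equation}
Put $g=1/(2v)$. For $g\ge2$ and $|t|\le0.9$,
\[
\partial_g\ln\big[\cosh(gt)\,e^{-gt^2}\big]=t\tanh(gt)-t^2\ge0 .
\]
So this part of the integral decreases with $v$. The range $|t|>0.9$ contributes at most $\kappa(0.9/T)$ to $s(T;v+b)$. On the other hand, $s(T;v+b)\ge\frac12\kappa(0.6/T)$. The relative contribution of that range is thus $O(e^{-c/T})$.

(d) Put $t=Tu$ in Eq.~(\ref{kernel}). The factor multiplying $\kappa(u)$ differs from $1$ by at most $C(T/v)^2u^2e^{|u|/2}$, which is integrable against $\kappa$. This gives the formula for $s$. The bound on $W$ follows by integrating in $T$, since $\E(X-\frac12)_+\le4v^2\varphi(v)$.\eop

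\section{The patterns and the low-energy configurations}\label{appB}

We use the following standard estimate (Ref.~\cite{Vershynin}, Theorem 4.6.1). Let $A$ be an $n_1\times n_2$ matrix of independent uniform signs. With probability at least $1-2e^{-t^2}$,
\begin{equation}\label{versh}
\|A^{\sf T}A/n_1-\mathbb 1\|\le C\max(\eta,\eta^2),\qquad \eta=\frac{\sqrt{n_2}+t}{\sqrt{n_1}} .
\end{equation}
Take $A=\Xi$ and $t=\sqrt p$. For $a\le1$, almost surely for large $N$,
\begin{equation}\label{norm}
\Lambda:=\|\Xi\|^2/N\le1+C\sqrt a .
\end{equation}

Next take for $A$ the transpose of the rows of $\Xi$ in a set $I$ with $|I|\le\rho N$, where $\rho\le\frac12$. Take $t^2=2N\rho\ln(e/\rho)$. There are at most $e^{N\rho\ln(e/\rho)}$ such sets, and $J_{II}=(p/N)(A^{\sf T}A/p-\mathbb 1)$. Hence, almost surely for large $N$,
\begin{equation}\label{sparse}
\max_{|I|\le\rho N}\|J_{II}\|\le C\sqrt{\rho\ln(e/\rho)}\le C\rho^{1/3}.
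\end{equation}
By using dyadic values of $\rho$, we can choose the null set independently of $\rho$.

\begin{lemma}\label{lemField}
Almost surely, uniformly in $\sigma\in R_k$, the empirical law of the triples
\[
\big(\sigma_i,\ (J\sigma)_i-\sigma_i,\ h_i\big)
\]
converges to the law of $(\bar\sigma,\sqrt{ka}\,z,h)$. The three limiting components are independent, with $\mathbb P(\bar\sigma=\pm1)=k/2$ and $\mathbb P(\bar\sigma=0)=1-k$. The convergence holds for all test functions that are Lipschitz in the last two variables.
\end{lemma}

\pf For $k=0$ this is the law of large numbers. Otherwise write $\sigma=\Xi m^*$, where $m^*$ is supported on a set $P$ of one or two patterns. Divide the sites into $K$ blocks of nearly equal size, and put $\alpha=1-1/K$. For $i$ in a block $I$,
\[
(J\sigma)_i=\xi_i\cdot m^I+(J_{II}\sigma_I)_i,\qquad m^I=\frac1N\sum_{j\notin I}\sigma_j\xi_j .
\]
By Eq.~(\ref{sparse}), the last terms have root mean square at most $CK^{-1/3}$.

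Given the patterns in $P$, the variables $m^I_\mu$ with $\mu\notin P$ are independent and sub-Gaussian, with variance $(\alpha k+o(1))/N$. The inequalities of Hoeffding and Bernstein therefore give, outside an event of probability $O(N^{-5})$,
\[
\max_\mu|m^I_\mu-\alpha m^*_\mu|\le N^{-1/3},\qquad \sum_{\mu\notin P}(m^I_\mu)^2=\alpha ka+o(1).
\]

Now condition on the rows outside $I$. The triples $(\sigma_i,\xi_i\cdot m^I,h_i)$ with $i\in I$ are then i.i.d.\ and uniformly sub-Gaussian. By Lindeberg's theorem their law converges to that of $(\bar\sigma,\alpha\bar\sigma+\sqrt{\alpha ka}\,z,h)$. The block average of a fixed Lipschitz function deviates from its mean by a fixed amount only with exponentially small probability.

Take a union bound over the $O(N^2)$ states $\sigma$, apply the Borel--Cantelli lemma, and let $K\to\infty$. Countably many test functions suffice, since convergence in law and convergence of first absolute moments imply convergence for all of them.\eop

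In particular, uniformly in $\sigma\in R_k$,
\begin{equation}\label{refE}
H(\sigma)/N\to k(D-\tfrac12),\qquad Q(\sigma)\to k,\qquad L(\sigma)\to k(1+a).
\end{equation}

The next lemma shows that there are no other low-energy states. Its first step is a three-valued analogue of the rigidity theorem of Friedgut, Kalai and Naor \cite{FKN}. Its second step is a covering argument of the kind used in Ref.~\cite{BG}.

\begin{lemma}\label{lemLoc}
For every $r>0$ there is $\varepsilon>0$ with the following property. If $a\le\varepsilon$, then almost surely for large $N$, every $S$ with $Q-L\le\varepsilon$ belongs to $B_0\cup B_{1/2}\cup B_1$.
\end{lemma}

\pf Let $\zeta(t)=\min(1,\operatorname{dist}(t,\{0,\pm1\}))$, and let $\xi$ be a vector of independent signs. We claim that if $|m|\le2$ and $\E\zeta(\xi\cdot m)\to0$, in any dimensions, then the Euclidean distance from $m$ to the set
\[
\{0,\ \pm e_\mu,\ (\pm e_\mu\pm e_\nu)/2\}
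\]
tends to zero.

Change signs and reorder so that $m_1\ge m_2\ge\dots\ge0$. Along a subsequence, $m_\mu\to m^\infty_\mu$ for each $\mu$, and $|m|^2\to|m^\infty|^2+g^2$. Since $m_\mu\le2/\sqrt\mu$, Lindeberg's theorem shows that $\xi\cdot m$ converges in law to $\xi\cdot m^\infty+gz$. This limit is supported in $\{0,\pm1\}$. Hence $g=0$, and the convergence of $m$ is in norm.

Three nonzero coordinates of $m^\infty$ would give at least four points in the support. Two nonzero coordinates must both equal $\frac12$, and a single one must equal $1$. This proves the claim.

The ball $|m|\le2$ in $\mathbb R^p$ has a $\sqrt a$-net with at most $(5/\sqrt a)^p$ points. Apply Hoeffding's inequality on this net, and extend by Eq.~(\ref{norm}). Almost surely for large $N$,
\[
\sup_{|m|\le2}\Big|\frac1N\sum_i\zeta(\xi_i\cdot m)-\E\zeta(\xi\cdot m)\Big|\le C\sqrt{a\ln(1/a)} .
\]

If $Q-L\le\varepsilon$, the overlap vector $m$ of $S$ satisfies $|m|\le2$ and
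\[
|S-\Xi m|^2/N\le Q-L+(\Lambda-1)L\le\varepsilon+C\sqrt a .
\]
Thus $\E\zeta(\xi\cdot m)$ is small, and $m$ is close to a vector $m^*$ in the set above. By Eq.~(\ref{norm}), $|S-\Xi m^*|^2\le rN$ once $\varepsilon$ is small enough. The left side bounds the number of sites where $S$ and $\Xi m^*$ differ.\eop

\section{The gas of excitations}\label{appC}

We prove Theorem \ref{thmF}. Fix $\sigma\in R_k$, and abbreviate $\theta=\theta_k$ and $W(x)=W(x,T;v_k)$. Let $\tau=S-\sigma$, and let $n$ be the number of sites where $\tau_i\ne0$. We have exactly
\[
H(S)-H(\sigma)=U(S)-\tfrac12\,\tau\cdot J\tau,\qquad
U(S)=\sum_i\Big\{D(S_i^2-\sigma_i^2)-\big[(J\sigma)_i+h_i\big]\tau_i\Big\}.
\]
Since $|\tau|^2\le4n$, Eq.~(\ref{sparse}) gives
\begin{equation}\label{inter}
\tfrac12|\tau\cdot J\tau|\le C_1\rho^{1/3}\,n\qquad\text{whenever }n\le\rho N .
\end{equation}

Fix $r\le\frac1{10}$ with $C_1r^{1/3}\le\frac1{20}$. By Eq.~(\ref{refE}), the three sets $B_k$ are disjoint for large $N$. Take $\varepsilon$ from Lemma \ref{lemLoc}, and require $\varepsilon_0\le\min(\varepsilon/9,1/20)$.

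By Eq.~(\ref{HLQ}), every configuration outside the three sets has $H\ge\varepsilon N/4$ for large $N$. Since $H(0)=0$, their total Gibbs probability is at most $3^Ne^{-\varepsilon N/(4T)}$, which tends to zero.

Now replace the interaction by a chemical potential $u$. The sum then factorizes over sites, and Lemma \ref{lemField} gives, uniformly in $\sigma$,
\[
\frac TN\ln\sum_Se^{-[U(S)-un]/T}\longrightarrow\Gamma(u).
\]
Here, with $X=\sqrt{v_k}\,z$,
\begin{align*}
\Gamma(u)={}&(1-k)\,\E\,T\ln\big(1+e^{(X-D+u)/T}+e^{(-X-D+u)/T}\big)\\
&+k\,\E\,T\ln\big(1+e^{(X-1+D+u)/T}+e^{(2X-2+u)/T}\big).
\end{align*}

Let $|u|\le\frac1{10}$. For $A_1,A_2>0$ we have
\[
0\le\ln(1+A_1)+\ln(1+A_2)-\ln(1+A_1+A_2)\le\sqrt{A_1A_2}\,\ln\big(1+\max(A_1,A_2)\big).
\]
The first expectation is therefore $2W(D-u)[1+O(e^{-(D-u)/T})]$. The second lies between $W(1-D-u)$ and $W(1-D-u)+2W(1-u/2)$. By Lemma \ref{lemW}(a),
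\[
W(1-u/2)\le W(0.9)\le e^{-c/\theta}\,W(1-D-u).
\]
Consequently,
\begin{equation}\label{Gam}
\Gamma(u)=\big[2(1-k)\,W(D-u)+k\,W(1-D-u)\big]\big[1+O(e^{-c/\theta})\big].
\end{equation}

In particular, we can choose $\rho=e^{-c'/\theta}\le r$, with $c'$ an absolute constant, so that $\Gamma(\frac1{10})<\rho/20$. Then
\begin{equation}\label{many}
\sum_{S:\,n>\rho N}e^{-[U(S)-n/20]/T}\le\exp\Big\{\frac NT\Big[\Gamma(\tfrac1{10})-\frac\rho{20}+o(1)\Big]\Big\}\longrightarrow0 .
\end{equation}
The state $S=\sigma$ has weight one in this normalization. By Eq.~(\ref{inter}), the configurations with $\rho N<n\le rN$ are thus negligible for the true weights. By Eq.~(\ref{many}), those with $n>\rho N$ are also negligible for the factorized weights with any $|u|\le\frac1{20}$.

For $n\le\rho N$, we have $|\sqrt{L(S)}-\sqrt{L(\sigma)}|\le2\sqrt{\Lambda\rho}$. Together with Eq.~(\ref{refE}), this completes the proof of part (a).

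On the same configurations, Eq.~(\ref{inter}) puts the true weight between the factorized weights with $u=-u_1$ and $u=u_1$, where $u_1=C_1\rho^{1/3}$. Summing over the $O(N^2)$ reference states does not affect the free energy. Hence every limit point satisfies
\[
\Gamma(-u_1)\le-f_k-k(\tfrac12-D)\le\Gamma(u_1).
\]
Finally, Lemma \ref{lemW}(a) gives, for $x=D$ and for $x=1-D$,
\[
W(x\pm u_1)=W(x)\big[1+O(u_1/\theta)\big],\qquad |W(x)-w_k|\le e^{-c/\theta}\,|D-\tfrac12| .
\]
Inserting these estimates in Eq.~(\ref{Gam}) proves part (b).\eop

\section{The rest of the phase diagram}\label{appD}

Away from $(T,D)=(0,\frac12)$, weak disorder is a small perturbation of the mean-field Blume--Capel model. The phase diagram of that model is classical; see Ref.~\cite{EOT} for a rigorous treatment. For completeness we prove the monotonicity that we need. For $x\ge0$, put
\[
\Phi(x)=T\ln\big(1+2e^{-D/T}\cosh(x/T)\big)-\frac{x^2}2,\qquad
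q(x)=\frac{2\cosh(x/T)}{e^{D/T}+2\cosh(x/T)},
\]
and let $e(x)=-x^2/2+Dq(x)$ be the corresponding energy.

\begin{lemma}\label{lemBC}
Let $T>0$. For $D\ge\frac12$, the only maximizer of $\Phi$ is $0$. For $D<\frac12$, the following hold.

(a) There is at most one positive maximizer $x$, and it satisfies $e(x)<e(0)$.

(b) If $x$ is a maximizer at $T$ and $x'$ is a maximizer at $T'>T$, then $x'\le x$.
\end{lemma}

\pf Let $D\le\frac12$ and let $x>0$ be a maximizer. Put
\[
A=e^{D/T},\qquad b=\frac xT,\qquad \gamma=\cosh b,\qquad M(u)=\frac{2\sinh u}{A+2\cosh u}.
\]
Stationarity gives $x=M(b)$. The inequality $\Phi(x)\ge\Phi(0)$ gives $2\int_0^bM\ge bM(b)$.

For $|t|<b/2$, write $g=\cosh(b/2)$ and $g_t=\cosh t$. A direct calculation gives
\[
M(b)-M(\tfrac b2+t)-M(\tfrac b2-t)=
\frac{4\sinh(b/2)\,(g-g_t)\,\big[A^2-2A-4g(g+g_t)\big]}
{(A+2\gamma)\,\big(A+2\cosh(\frac b2+t)\big)\big(A+2\cosh(\frac b2-t)\big)} .
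\]
If $A^2-2A\ge8g^2$, the right side is positive. Integrating over $t$ would then give $2\int_0^bM<bM(b)$. Since $8g^2=4(\gamma+1)$, we conclude that
\begin{equation}\label{key}
A^2-2A<4(\gamma+1).
\end{equation}

This inequality has two consequences. First, it is equivalent to $q(x)-q(0)<x^2$. As $q(x)>q(0)$ and $D\le\frac12$, we get $e(x)<e(0)$.

Second, it implies $A<\gamma+3$, and hence $A(A-2\gamma)<8$. At fixed $x$ and $D$, the derivative of $\partial_x\Phi$ with respect to $1/T$ has the sign of $2x+A(x\gamma-D\sinh b)$. Using $\sinh b=x(A+2\gamma)/2$, we find
\begin{equation}\label{mono}
2x+A(x\gamma-D\sinh b)\ge\frac x4\big[8-A(A-2\gamma)\big]>0 .
\end{equation}

For $u>0$, $M''(u)$ has the sign of $A^2-2A\cosh u-8$. So $M'$ is unimodal. The function $M(u)-Tu$ vanishes at $0$ and at $b$, and it is positive somewhere in between. Its derivative is therefore negative from some point before $b$ onward. Thus $b$ is its last zero, and this zero is simple. This proves uniqueness, and hence (a).

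By the implicit function theorem and Eq.~(\ref{mono}), $x$ continues locally to a branch of stationary points that decreases strictly with $T$. At a temperature where $\Phi(x)=\Phi(0)$, the derivative of $\Phi(x)-\Phi(0)$ along this branch is $[e(x)-e(0)]/T<0$.

Suppose now that there is a positive maximizer $x'$ at $T'$. Then $0$ is not a maximizer on some maximal interval $(T_1,T')$. On this interval the maximizer is unique, so it is continuous and decreasing. It is at least $x'$, since near $T'$ it is the last stationary point and so lies on or above the branch through $x'$.

If $T_1>0$, then $0$ and a positive point would both be maximizers at $T_1$. Along the branch we would have $\Phi(x)<\Phi(0)$ just above $T_1$, which is a contradiction. Hence $T_1=0$, and (b) follows.

For $D=\frac12$, this argument would give maximizers bounded away from $0$ as $T\to0$. They would converge to $1$, because $\Phi\to(x-\frac12)_+-x^2/2$. Stationarity would then give $1-x=O(e^{-1/(4T)})$, and so
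\[
\Phi(x)\le(1+o(1))\,Te^{-1/(2T)}<(2+o(1))\,Te^{-1/(2T)}=\Phi(0).
\]
Thus there is no positive maximizer at $D=\frac12$. The same holds for larger $D$, since $\Phi(x)-\Phi(0)$ decreases with $D$.\eop

\begin{proposition}\label{propBC}
For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $a,\Delta\le\varepsilon$, then almost surely
\[
\limsup_{N\to\infty}\big[\langle L\rangle_{T'}-\langle L\rangle_T\big]\le\delta
\]
for all $D\in\mathbb R$ and $0<T\le T'$, except possibly when both $T'\le\delta$ and $|D-\frac12|\le\delta$.
\end{proposition}

\pf Suppose not. By Eq.~(\ref{norm}) and the law of large numbers, there is a sequence of systems with gain at least $\delta$ and
\[
N\to\infty,\qquad p/N\to0,\qquad \Lambda\to1,\qquad \frac1N\sum_i|h_i|\to0 .
\]
We may assume $D\to D_\infty\in[-\infty,\infty]$, $T\to T_\infty\in[0,\infty]$ and $T'\to T'_\infty\in[0,\infty]$, with $(T'_\infty,D_\infty)\ne(0,\frac12)$. Uniformly in $S$,
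\[
H/N=-L/2+DQ+o(1),\qquad L\le Q+o(1).
\]

If a temperature tends to zero, the mean energy per site is within $o(1)$ of its minimum. For $D_\infty<\frac12$,
\[
\frac{H(S)-H(\xi^1)}N\ge\big(\tfrac12-\max(D,0)\big)(1-L)-o(1),
\]
so $\langle L\rangle\to1$. For $D_\infty>\frac12$, comparison with $S=0$ gives $\langle L\rangle\to0$.

Now let $\beta=1/T$ be bounded. Let $\nu$ be the symmetric product measure with $\nu(S_i\ne0)=\chi:=2/(e^{\beta D}+2)$. Uniformly for bounded $\beta$ and $\chi\in[0,1]$, we claim that
\begin{equation}\label{psi}
\frac1N\ln\E_\nu e^{N\beta L/2}=\psi(\beta,\chi)+o(1),\qquad
\psi=\max_x\Big\{\ln\big[1+\chi(\cosh\beta x-1)\big]-\frac{\beta x^2}2\Big\}.
\end{equation}
The lower bound follows from $L/2\ge xm_1-x^2/2$. For the upper bound, take an $\eta$-net of the ball of radius $2$ in $\mathbb R^p$, with at most $(5/\eta)^p=e^{o(N)}$ points. If $u$ is the point of the net closest to $m$, then
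\[
\frac{NL}2\le\sum_i\Big[S_i\,(\Xi u)_i-\frac{(\Xi u)_i^2}2\Big]+N\Big[\frac{\eta^2}2+2(\Lambda-1)\Big].
\]
Summing over the net, averaging over $\nu$ and letting $\eta\to0$ proves Eq.~(\ref{psi}).

We differentiate Eq.~(\ref{psi}) using convexity. If $\beta\to0$ or $\chi\to0$, the limiting $\psi$ vanishes on a right neighborhood of the limiting $\beta$. Then $\langle L\rangle\to0$. If $D_\infty=-\infty$ and the temperature has a finite positive limit, then $\chi\to1$. In that case $\langle L\rangle$ tends to the squared Curie--Weiss magnetization, which is continuous and nonincreasing in $T$.

If $D_\infty$ is finite and the temperature has a finite positive limit, we use the joint convexity of the logarithm of the partition function in $(\beta,\beta D)$. It shows that every limit point of $(\langle L\rangle,\langle Q\rangle)$ lies in the convex hull of the points $(x^2,q(x))$, where $x$ ranges over the maximizers of $\Phi$.

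These facts and Lemma \ref{lemBC} cover all the cases:
\begin{itemize}
\item If $T'_\infty=\infty$ or $D_\infty\ge\frac12$, then $\langle L\rangle_{T'}\to0$.
\item If $D_\infty<\frac12$ and $T_\infty=0$, then $\langle L\rangle_T\to1$.
\item If $0<T_\infty\le T'_\infty<\infty$ and $D_\infty=-\infty$, the Curie--Weiss limit is monotone.
\item If $0<T_\infty<T'_\infty<\infty$ and $-\infty<D_\infty<\frac12$, part (b) of the lemma applies.
\item If $0<T_\infty=T'_\infty<\infty$ and $-\infty<D_\infty<\frac12$, both limit points lie on the same segment, possibly reduced to a point. By part (a), the energy decreases strictly with $L$ along it. Since $\langle H\rangle_{T'}\ge\langle H\rangle_T$, the limit of $\langle L\rangle_{T'}$ is at most that of $\langle L\rangle_T$.
\end{itemize}
In each case the limiting gain is at most zero, which is a contradiction.\eop

\end{document}
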